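\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\title{Approximating Competitive Division of Chores:\\
A Cube-Root Threshold for Exchange with Finite Disutilities\\
and a Square-Root Threshold for Equal Earnings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well competitive equilibrium can be approximated when $n$ agents with linear disutilities divide $m$ chores of unit supply. In a $\rho$-approximate equilibrium, agents receive optimal bundles and the amount done of each chore lies in $[1/\rho,\rho]$. Let $\kappa$ be the largest ratio between two finite disutilities of one agent.

Chaudhury, Garg, McGlaughlin and Mehta proved that finding an equilibrium in the exchange model is PPAD-hard. For exchange markets with finite disutilities, we determine the approximation threshold up to a factor polynomial in $n$ and $m$. The factor $6nm\,\kappa^{1/3}$ is achievable in polynomial time, and the factor $\kappa^{1/3}/(2n)$ is PPAD-hard. In these markets the factor $3nm$ is achievable if each agent has at most three distinct disutilities, whereas with four every polynomial factor is PPAD-hard.

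For equal earnings with forbidden agent--chore pairs, the same authors proved that deciding existence is NP-hard for factors below $12/11$. We raise this to $\sqrt{\kappa}\,(nm)^{1/2-\delta}$ for every fixed $\delta\in(0,1/2)$, and show that the factor $\sqrt{\kappa nm}$ is always attainable.
\end{abstract}

\section{Introduction}
In the chore division problem, $n$ agents have to share $m$ divisible chores, and each agent's disutility is linear in the amounts she does. A competitive equilibrium attaches a payment to each chore. Every agent earns a required sum in the way she minds least, and every chore gets done. In the \emph{exchange} model an agent must earn the value of the chores she brings. Under \emph{equal earnings} everyone must earn one unit, and with finite disutilities the resulting division is envy-free and efficient~\cite{BMSY17}.

With goods, linear exchange markets can be solved in strongly polynomial time~\cite{GV19}. Chaudhury, Garg, McGlaughlin and Mehta~\cite{CGMM20} proved two hardness results for chores. First, if an agent may not receive chores that she dislikes beyond a threshold, then deciding whether an equilibrium exists is NP-hard. This holds for equal earnings, and even if supply and demand may differ by any fixed factor below $12/11$. Second, they gave conditions that guarantee existence in the exchange model, and showed that finding an equilibrium under these conditions is PPAD-hard. They later proved the second result for inverse-polynomial error~\cite{CGMM22b}.

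Much larger errors can be unavoidable. Take equal earnings, and let $n-1$ agents accept only the first chore. The last agent has disutility $1$ for that chore and $\kappa$ for each of the others. Suppose that the amount done of each chore must lie in $[1/\rho,\rho]$. The first chore then has price at least $(n-1)/\rho$. Every other chore must pay at least $\kappa$ times as much, or the last agent would refuse it. She therefore earns at least $\kappa(n-1)(m-1)/\rho^2$, which forces $\rho\ge\sqrt{\kappa(n-1)(m-1)}$. This suggests two questions.

\medskip\noindent\textbf{Question 1.} Under equal earnings, for which factors is the existence of an approximate equilibrium hard to decide?

\medskip\noindent\textbf{Question 2.} In an exchange market with finite disutilities, where an equilibrium always exists, what is the best factor achievable in polynomial time?

\medskip
We answer both with nearly matching algorithms and hardness results, in terms of the largest ratio $\kappa$ between two finite disutilities of an agent. For Question~1 the threshold is $\sqrt{\kappa nm}$, up to a factor $(nm)^{\delta}$ for arbitrarily small $\delta>0$. Our main result is that for Question~2 the threshold is $\kappa^{1/3}$, up to a factor polynomial in $n$ and $m$.

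\subsection{Model and Notation}
The agents are $[n]$ and the chores are $[m]$. Throughout, units are chosen so that \emph{every chore has supply one}. Agent $i$ has disutility $d_{ij}\in\mathbb{Q}_{>0}\cup\{\infty\}$ for chore $j$. A pair with $d_{ij}=\infty$ is \emph{forbidden}. As in~\cite{CGMM22b}, such pairs stand for the disutilities that reach the threshold $\tau$ of~\cite{CGMM20}. Every agent and every chore is assumed to be in some allowed pair. The \emph{spread} of an instance is
\[
\kappa=\max\{d_{ij}/d_{ik}\;:\;d_{ij},d_{ik}<\infty\}.
\]

In the exchange model, agent $i$ owns $w_{ij}\ge0$ units of chore $j$, where $\sum_i w_{ij}=1$. At prices $p$ she must earn $E_i(p)=\sum_j w_{ij}p_j$. Under equal earnings, $E_i(p)=1$. Chore $j$ is a \emph{minimum pain per buck} (MPB) chore of agent $i$ if it minimizes $d_{ij}/p_j$.

\begin{problem}[$\rho$-approximate competitive equilibrium, or $\rho$-CE]\ \\
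\textbf{Given:} An instance and a factor $\rho\ge1$.\\
\textbf{Find:} Prices $p\in\mathbb{R}^m_{>0}$ and an allocation $X\in\mathbb{R}^{n\times m}_{\ge0}$ such that
\begin{enumerate}
\item $X_{ij}>0$ only if $j$ is an MPB chore of $i$;
\item $\sum_j X_{ij}p_j=E_i(p)$ for every agent $i$;
\item $1/\rho\le\sum_i X_{ij}\le\rho$ for every chore $j$.
\end{enumerate}
\end{problem}

This is the $(1-\epsilon)$-competitive equilibrium of~\cite{CGMM20}, with $\rho=1/(1-\epsilon)$. The case $\rho=1$ is an exact equilibrium. One could instead ask for exact clearing and for earnings within a factor $\rho$ of $E_i(p)$. Rescaling the columns or the rows of $X$ converts each version into the other, so our results hold for both.

An exchange instance is \emph{complete} if it has no forbidden pair. The existence theorem of~\cite{CGMM20} (see also~\cite{CGMM22a}) has two conditions. The allowed pairs must form a disjoint union of complete bipartite graphs, and an ownership digraph on these components must be strongly connected. A complete instance has a single component, so it satisfies both conditions and has an exact equilibrium. Hardness for complete instances is therefore also hardness under the conditions of~\cite{CGMM20}.

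\subsection{Technical Overview}
\subsubsection{The Threshold for Existence}
\begin{theorem}\label{thm:np}
Consider equal earnings, with forbidden pairs permitted.
\begin{enumerate}
\item[(a)] A $\rho$-CE exists for every $\rho\ge\sqrt{\kappa nm}$. For rational $\rho$ it can be found in polynomial time.
\item[(b)] Fix $\delta\in(0,1/2)$ and an integer $\kappa\ge1$. Given an instance of spread $\kappa$ whose finite disutilities lie in $\{1,\kappa\}$, it is NP-hard to distinguish the case that it has an exact equilibrium from the case that it has no $\sqrt{\kappa}\,(nm)^{1/2-\delta}$-CE.
\end{enumerate}
\end{theorem}

The reduction is built from the example above, which enlarges the two-agent example of non-existence in~\cite{CGMM20}. For each variable, a crowd of agents makes one of two literal chores expensive. For each clause, a large block of chores can be completed only if one of its literals is cheap.

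\subsubsection{An Algorithm for Complete Instances}
\begin{theorem}\label{thm:alg}
For complete exchange instances, a $6nm\,\kappa^{1/3}$-CE can be found in polynomial time. If each agent has at most three distinct disutilities, a $3nm$-CE can be found in polynomial time.
\end{theorem}

The algorithm first chooses a \emph{seed}: a set of expensive chores whose owners are willing, between them, to do everything. It then settles the other prices greedily, taking agents in decreasing order of required earnings. A seed can be found by repeatedly deleting sources from a digraph, provided that each agent's disutilities fall into three bands. Three bands of ratio $\kappa^{1/3}$ always suffice.

\subsubsection{Hardness of Improving the Algorithm}
\begin{theorem}[Main theorem]\label{thm:main}
Finding a $\frac{\kappa^{1/3}}{2n}$-CE of a complete exchange instance is PPAD-hard. For every fixed integer $C\ge1$, this holds on instances in which $n=m$, agent $i$ owns exactly chore $i$, all disutilities are powers of two bounded by a polynomial in $n$, and $\frac{\kappa^{1/3}}{2n}\ge n^C$.

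Consequently, for all fixed $c\ge0$ and $\delta\in(0,1/3)$, finding an $(nm)^c\kappa^{1/3-\delta}$-CE of a complete exchange instance is PPAD-hard.
\end{theorem}

\begin{theorem}\label{thm:four}
Let $\rho(n)\ge1$ be rational and computable in time polynomial in $n$. Finding a $\rho(n)$-CE is PPAD-hard for complete exchange instances with $n=m$ in which each agent has at most four distinct disutilities.
\end{theorem}

Both proofs reduce from \textsc{Pure-Circuit}~\cite{DFHM22}. To reach the exponent $1/3$, the reduction may spend only three factors of about $\rho$ in the spread. The first keeps agents away from unrelated chores. The second lets an agent who does her own chore depress the price of another chore. The third separates two kinds of wires, which we need for the purification gate.

The difficulty is that an agent whose chore has been depressed by little more than $\rho$ can still work, and so can corrupt the circuit. We therefore represent each node by a group of agents, and give each agent a geometric \emph{ladder} of disutilities for the chores of the preceding group. If depressed agents work at all, they hold down the price of some rung that they earn too little to do themselves. The owner of that rung must do it, which depresses them further. An extremal choice turns this feedback into a contradiction (Lemma~\ref{lem:ladder}).

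Theorem~\ref{thm:alg} is for complete instances only. We do not determine the threshold for instances that satisfy the conditions of~\cite{CGMM20} with several components.

\subsection{Further Related Work}
The closest earlier results are those of~\cite{CGMM20,CGMM22a,CGMM22b} described above. For equal earnings and finite disutilities there are fully polynomial approximation schemes~\cite{BCM22,CGMM22b}. In that model an exact equilibrium can be found in polynomial time when the disutilities are powers of two~\cite{CGMM22b}, in contrast to Theorem~\ref{thm:main}. For general fixed earnings, exact computation is CLS-complete~\cite{KMN26,LMTYZ26}. Reductions from \textsc{Pure-Circuit} have given constant inapproximability for goods markets with separable piecewise-linear concave utilities~\cite{DFHM24}, and hardness of fair and efficient allocation of indivisible chores~\cite{Shah}.

Our seeds are an approximate form of Scarf's completely labelled primitive sets~\cite{Scarf67}. The source-deletion procedure is the classical one for finding the kernel of an acyclic digraph. The greedy step is in the spirit of Dijkstra's algorithm. Implementing purification with two thresholds is standard in reductions from \textsc{Pure-Circuit}~\cite{DFHM22}.

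\paragraph{Organization of the Paper.} Section~\ref{sec:np} proves Theorem~\ref{thm:np}, Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}, and Section~\ref{sec:ppad} proves Theorems~\ref{thm:main} and~\ref{thm:four}.

\section{Complexity of Determining Existence of an Approximate Equilibrium}\label{sec:np}
In this section every agent must earn one unit.

\begin{proof}[Proof of Theorem~\ref{thm:np}(a)]
Scale each agent's disutilities so that the finite ones lie in $[1,\kappa]$. This does not change her MPB chores. Put $p_j=\frac n\rho\min_i d_{ij}$. Then $d_{ij}/p_j\ge\rho/n$ for all $i,j$, with equality when $i$ attains the minimum for $j$. Hence every chore is an MPB chore of some agent.

Let each agent earn equal sums from all her MPB chores. Each chore then pays out between $1/m$ and $n$, and its price lies between $n/\rho$ and $\kappa n/\rho$. The amount done is therefore at most $\rho$ and at least $\rho/(\kappa nm)\ge1/\rho$.
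\end{proof}

For part (b), take a 3-SAT formula and add the clause $x\vee\neg x$ for each variable $x$. Let $Q$ be the resulting number of clauses, and put $T=(5Q)^{\lceil1/(2\delta)\rceil}$. All pairs not listed below are forbidden.

\subsection{Variable Gadgets}
For each variable $x$ there are two \emph{literal chores}, $x$ and $\neg x$, and a \emph{crowd} of $T$ agents with disutility $1$ for both.

\subsection{Clause Gadgets}
For each clause $K$ there is a \emph{block} of $T$ chores. For each literal $\ell$ of $K$ there is an agent $(K,\ell)$. She has disutility $1$ for chore $\ell$ and disutility $\kappa$ for each chore in the block of $K$.

\begin{lemma}\label{lem:sound}
If the instance has a $\rho$-CE with $6\rho^2<\kappa T^2$, then the formula is satisfiable.
\end{lemma}
\begin{proof}
A crowd earns $T$ from two chores, and at most $\rho$ units of each are done. So one of the two has price at least $T/(2\rho)$. For each variable, choose such a literal and make it false.

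Suppose that all literals of a clause $K$ are false. Each chore in its block is an MPB chore of some agent $(K,\ell)$, so its price is at least $\kappa p_\ell\ge\kappa T/(2\rho)$. At least $1/\rho$ units of it are done. The block thus pays out at least $\kappa T^2/(2\rho^2)>3$. But at most three agents can earn from it, a contradiction.
\end{proof}

\begin{lemma}\label{lem:complete}
If the formula is satisfiable, then the instance has an exact equilibrium.
\end{lemma}
\begin{proof}
Fix a satisfying assignment. Give each true literal the price $1/(\kappa T+1)$. Give each false literal the price $T+r$, where $r$ is the number of clauses containing it. Give each chore in the block of an added clause the price $\kappa/(\kappa T+1)$. Give each chore in the block of an original clause with $k$ true literals the price $k/T$. Allocate as follows.
\begin{itemize}
\item A false literal $\ell$ is shared equally by its crowd and the $r$ agents $(K,\ell)$. Its price exceeds $1$, and every other chore allowed to these agents has price at most $1$. So it is an MPB chore for each of them.
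\item If $K$ is an added clause with true literal $\ell$, then agent $(K,\ell)$ does all of $\ell$ and the whole block of $K$. All these chores have pain per buck $\kappa T+1$ for her.
\item If $K$ is an original clause with $k$ true literals, then the corresponding $k$ agents share its block equally. Their pain per buck is $\kappa T/k$ on the block and $\kappa T+1$ on their literal chores.
\end{itemize}
Every agent earns $1$, and exactly one unit of every chore is done.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}(b)]
There are at most $Q$ variables and $T\ge5$, so $n,m\le2QT$. The instance has polynomial size and spread $\kappa$. Since $T^{4\delta}\ge25Q^2$, the factor $\rho=\sqrt\kappa\,(nm)^{1/2-\delta}$ satisfies
\[
6\rho^2\le24\,\kappa\, Q^2\,T^{2-4\delta}<\kappa T^2 .
\]
Now apply Lemmas~\ref{lem:sound} and~\ref{lem:complete}.
\end{proof}

Part (b) also holds if forbidden pairs have a finite disutility $\tau$ that enters the MPB comparisons, as in~\cite{CGMM20}. Lemma~\ref{lem:sound} is unaffected, and $\tau=(\kappa T+1)(T+Q)$ preserves the equilibrium of Lemma~\ref{lem:complete}.

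\section{Finding an Approximate Equilibrium in Complete Instances}\label{sec:alg}
Fix a complete exchange instance and a rational $\lambda\ge1$. For each chore $j$, choose an agent $o(j)$ who owns at least $1/n$ of it.

\begin{definition}
A \emph{$\lambda$-seed} is a nonempty set $S\subseteq[m]$, together with numbers $\theta_j>0$ for $j\in S$, such that
\begin{enumerate}
\item[(S1)] for every chore $k$ there is $j\in S$ with $d_{o(j),k}\le\theta_j$;
\item[(S2)] $d_{o(j),k}\ge\theta_j/\lambda$ for all $j,k\in S$.
\end{enumerate}
\end{definition}

We first show that a seed yields an approximate equilibrium, and then how to find one.

\begin{lemma}\label{lem:extend}
Given a rational $\lambda$-seed, a $3nm\lambda$-CE can be found in polynomial time.
\end{lemma}
\begin{proof}
Start from the prices $p_k=\min_{j\in S}d_{o(j),k}/\theta_j$. By (S1), all prices are at most $1$. By (S2), the prices on $S$ are at least $1/\lambda$. Perform the following round $n$ times.
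\begin{enumerate}
\item Choose an unprocessed agent $i$ with the largest current value $e_i=E_i(p)$, and mark her processed.
\item Let $F=S\cup\{k:p_k\ge e_i/(2m)\}$. Let $\beta_i=\min_{k\in F}d_{ik}/p_k$, attained at a chore $\alpha(i)\in F$.
\item For every $k\notin F$, replace $p_k$ by $\min\{p_k,\,d_{ik}/\beta_i\}$.
\end{enumerate}
Each new price is an old price times a ratio of two disutilities, so bit lengths stay polynomial. Prices never rise, so the values $e_i$ do not increase from one round to the next. A chore in $F$ therefore belongs to $F$ in all later rounds and keeps its price. Let $p^*$ be the final prices, and let $E_i^*=E_i(p^*)$. In the round of agent $i$, the chores outside $F$ contribute at most $e_i/2$ to $e_i$. Hence
\[
e_i/2\le E_i^*\le e_i\le m .
\]

\emph{Every agent has an expensive MPB chore.} After the round of agent $i$ we have $d_{ik}/p_k\ge\beta_i$ for all $k$, with equality at $\alpha(i)$. Later rounds preserve both facts, so $\alpha(i)$ is an MPB chore of $i$ at $p^*$. Its price is at least $1/\lambda$ or at least $e_i/(2m)$. In either case,
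\begin{equation}\label{eq:anchor}
E_i^*\le2m\lambda\,p^*_{\alpha(i)}.
\end{equation}

\emph{Every chore has a willing agent who must earn enough.} We claim that each chore $k$ is, at $p^*$, an MPB chore of an agent $s(k)$ with
\begin{equation}\label{eq:server}
p_k^*\le n\lambda\,E^*_{s(k)}.
\end{equation}
Suppose that the price of $k$ was lowered at some point, and let $i$ be the last agent to lower it. Then $d_{ik}/p_k^*=\beta_i$ and $p_k^*<e_i/(2m)\le E_i^*$, so we take $s(k)=i$.

Otherwise $p_k^*=d_{o(j),k}/\theta_j$ for some $j\in S$. Since prices never rose, $d_{o(j),k'}/p^*_{k'}\ge\theta_j$ for all $k'$. So $k$ is an MPB chore of $o(j)$. Moreover $E^*_{o(j)}\ge p_j^*/n\ge1/(n\lambda)$ and $p_k^*\le1$, so we take $s(k)=o(j)$.

\emph{The allocation.} Give $1/(nm\lambda)$ units of each chore $k$ to $s(k)$. By~\eqref{eq:server}, agent $i$ earns at most $E_i^*/m$ from each chore assigned in this way, and so at most $E_i^*$ in total. Let her earn the remainder from $\alpha(i)$. By~\eqref{eq:anchor}, this takes at most $2m\lambda$ units. The amount done of each chore thus lies between $1/(nm\lambda)$ and $1+2nm\lambda\le3nm\lambda$.
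\end{proof}

\begin{lemma}\label{lem:seed}
Suppose that for each agent $i$ we are given $t_i^1\le t_i^2\le t_i^3$ such that each $d_{ik}$ lies in one of the intervals $[t_i^r/\lambda,\,t_i^r]$. Then a $\lambda$-seed can be found in polynomial time.
\end{lemma}
\begin{proof}
For chores $j$ and $k$, let $\mathrm{cl}(j,k)$ be the least $r$ with $d_{o(j),k}\le t_{o(j)}^r$. Any interval of $o(j)$ that contains $d_{o(j),k}$ has index at least $\mathrm{cl}(j,k)$. Therefore
\begin{equation}\label{eq:class}
\mathrm{cl}(j,k)\ge r\quad\Longrightarrow\quad d_{o(j),k}\ge t^r_{o(j)}/\lambda .
\end{equation}
If $\mathrm{cl}(j,j)=3$ for some $j$, then $S=\{j\}$ with $\theta_j=t^3_{o(j)}$ is a seed. So assume that $\mathrm{cl}(j,j)\le2$ for all $j$.

Form the digraph on $[m]$ with an arc $j\to k$ whenever $\mathrm{cl}(j,k)=1$. Loops are allowed. Start with $P=\emptyset$ and $U=[m]$. While some $j\in U$ has no in-neighbor in $U$, move $j$ to $P$ and delete its out-neighbors from $U$. At the end, let $S=P\cup U$, which is nonempty. Put $\theta_j=t^2_{o(j)}$ for $j\in P$ and $\theta_j=t^1_{o(j)}$ for $j\in U$.

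A chore $k\in P$ has $\mathrm{cl}(k,k)\le2$. A deleted chore has an in-neighbor in $P$, and a chore of the final $U$ has an in-neighbor in $U$. This gives (S1).

For $j\in U$, (S2) follows from~\eqref{eq:class} with $r=1$. For $j\in P$, it follows from~\eqref{eq:class} with $r=2$ once we show that $j$ has no out-neighbor in $S$. It has no loop, since it had no in-neighbor in $U$ when it was moved. It has no arc to an earlier member of $P$, since $j$ was in $U$ when that member was moved. Finally, all its out-neighbors that were still in $U$ were deleted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
In general, take $\lambda=\lceil\kappa^{1/3}\rceil\le2\kappa^{1/3}$ and $t_i^r=\lambda^r\min_k d_{ik}$. If each agent has at most three distinct disutilities, take $\lambda=1$ and let the $t_i^r$ be these values, repeated if necessary. Apply Lemmas~\ref{lem:seed} and~\ref{lem:extend}.
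\end{proof}

\section{Hardness of Finding an Approximate Equilibrium in Complete Instances}\label{sec:ppad}
We reduce from the following problem, which is PPAD-complete~\cite[Theorem~2.1]{DFHM22}.

\begin{problem}[\textsc{Pure-Circuit}]\ \\
\textbf{Given:} A set $V$ of nodes and a set of gates, each on three distinct nodes. A gate $\mathsf{NOR}(u,v;w)$ has inputs $u,v$ and output $w$. A gate $\mathsf{PURIFY}(u;v,w)$ has input $u$ and outputs $v,w$. Every node is an output of exactly one gate.\\
\textbf{Find:} An assignment $x:V\to\{0,1,\bot\}$ that satisfies every gate.
\begin{itemize}
\item $\mathsf{NOR}(u,v;w)$: if $x_u=x_v=0$ then $x_w=1$, and if $x_u=1$ or $x_v=1$ then $x_w=0$.
\item $\mathsf{PURIFY}(u;v,w)$: at least one of $x_v,x_w$ is in $\{0,1\}$, and if $x_u\in\{0,1\}$ then $x_v=x_w=x_u$.
\end{itemize}
\end{problem}

We first describe a family of markets used in both reductions. We then give the construction for Theorem~\ref{thm:main} and establish its properties. The proof of Theorem~\ref{thm:four} comes last.

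\subsection{Discount Markets}
In a \emph{discount market}, agents and chores have the same index set, of size $n$, and agent $a$ owns all of chore $a$. The market is given by integers $\mu\ge2$ and $t\ge1$, and by integer \emph{discounts} $g(a,c)\ge-t$ with $g(a,a)=0$. If $G$ is the largest discount, the disutilities are
\[
d_{ac}=\mu^{\,G-g(a,c)}.
\]
Such a market is a complete instance.

Fix a $\rho$-CE $(p,X)$ with $n\rho<\mu^t$. For each chore $c$, choose one agent $a$ with $X_{ac}\ge1/(n\rho)$, and say that $a$ \emph{serves} $c$. A chore served by its owner is \emph{self-served}. Define the \emph{depth} of a chore and the \emph{level} of an agent by
\[
y(c)=\log_\mu\frac{\max_{c'}p_{c'}}{p_c}\ge0,\qquad b(a)=\min_c\,\bigl(y(c)-g(a,c)\bigr).
\]
The depth of an agent is the depth of the chore she owns. A deep agent has little to earn.

\begin{lemma}\label{lem:basic}
For every agent $a$ and chore $c$:
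\begin{enumerate}
\item[(a)] $y(c)\ge b(a)+g(a,c)$, with equality if $a$ serves $c$;
\item[(b)] $b(a)\le t$;
\item[(c)] if $a$ serves $c$, then $y(a)<y(c)+t$;
\item[(d)] if $a$ serves $c$, then $g(a,c)>-t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The ratio $d_{ac}/p_c$ is a fixed multiple of $\mu^{y(c)-g(a,c)}$. So the MPB chores of $a$ are exactly those attaining $b(a)$, which gives (a). For (b), apply (a) to a chore of depth $0$.

Now let $a$ serve $c$. She earns $p_a$ in total, so $p_c\le n\rho\,p_a<\mu^tp_a$. This is (c). Applying (a) to her own chore gives $b(a)\le y(a)$. Hence $g(a,c)=y(c)-b(a)\ge y(c)-y(a)>-t$, which is (d).
\end{proof}

\subsection{Agent and Chore Sets}
Let $\mu=2$, and let $t\ge1$ be an integer to be chosen later.

\paragraph{The Wiring Graph.} From the circuit we build a digraph $H$ on $V$ and some new vertices. Each arc is \emph{light} or \emph{heavy}.
\begin{itemize}
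\item For $\mathsf{NOR}(u,v;w)$, add a path of three light arcs from $u$ to $w$, and another from $v$ to $w$. The four inner vertices are new.
\item For $\mathsf{PURIFY}(u;v,w)$, put $L=3t+1$ and $u_0=u$. Add new vertices $u_1,\dots,u_L$, $s_0,\dots,s_L$ and $z$. Add the heavy arcs $u_i\to u_{i+1}$ for $0\le i<L$, and the light arcs
\[
u_i\to s_i\ \ (0\le i\le L),\qquad s_i\to v\ \ (i\text{ even}),\qquad s_i\to z\ \ (i\text{ odd}),\qquad z\to w .
\]
\end{itemize}
Each gadget is acyclic, and each arc has a new vertex as an endpoint. So $H$ has no loops and no cycles of length two. The arcs entering a node of $V$ all come from the gadget of the gate that outputs it. We call in-neighbors in $H$ \emph{predecessors} and out-neighbors \emph{successors}.

\paragraph{The Market.} Each vertex $u$ of $H$ becomes a group of agents, and of their chores, indexed by $(u,k)$ for the integers $-t\le k\le2t+2$. For every arc $u\to v$ and all $k,k'$ in this range, set
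\begin{align*}
g\bigl((u,k),(v,k')\bigr)&=\begin{cases}t+1&\text{if the arc is light,}\\ 2t+2&\text{if the arc is heavy,}\end{cases}\\
g\bigl((v,k'),(u,k)\bigr)&=k .
\end{align*}
The second line is the ladder. Every other discount $g(a,c)$ with $a\ne c$ equals $-t$. Since $H$ has no loops and no cycles of length two, no discount is defined twice. The market has $n=O(|V|t^2)$ agents, and its spread is exactly $\kappa=2^{3t+2}$.

\subsection{Properties of Approximate Equilibria}
Fix a $\rho$-CE with $n\rho<2^t$. Call a vertex $u$ of $H$
\begin{itemize}
\item \emph{on} if no chore of $u$ is served by an agent of a predecessor of $u$;
\item \emph{off} if no agent of $u$ serves any chore.
\end{itemize}
By Lemma~\ref{lem:basic}(d), the chore $(u,k)$ can be served only by its owner, by an agent of a predecessor, or, when $k>-t$, by an agent of a successor. So if $u$ is on, then $(u,-t)$ is self-served. In particular, no vertex is both on and off.

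\paragraph{Inversion.} The next lemma is the main step of the reduction.

\begin{lemma}\label{lem:ladder}
If $u$ is on, then every successor of $u$ is off.
\end{lemma}
\begin{proof}
Let $W$ be the set of all agents of all successors of $u$. Some chore of $u$ is self-served. Let $h\ge0$ be the largest depth of such a chore. By Lemma~\ref{lem:basic}(a), the owner of that chore has level $h$. Her discount on each chore owned by an agent of $W$ is at least $t+1$. So by Lemma~\ref{lem:basic}(a) again, every agent of $W$ has depth at least $h+t+1$. By Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:deep}
\text{every chore served by an agent of $W$ has depth greater than $h+1$.}
\end{equation}

Suppose that some $a\in W$ serves a chore $c$, and let $B=\max_{a'\in W}b(a')$. Then
\[
B+(2t+2)\ \ge\ b(a)+g(a,c)\ =\ y(c)\ >\ h+1 .
\]
On the other hand, $B-t\le0\le h$ by Lemma~\ref{lem:basic}(b). So there is an integer $k$ with $-t\le k\le2t+2$ and
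\[
h<B+k\le h+1 .
\]
Consider the chore $(u,k)$. Every agent of $W$ has discount $k$ on it, so its depth is at least $B+k>h$. By the choice of $h$, it is not self-served. Since $u$ is on, it must be served by some $a'\in W$. Its depth is then $b(a')+k\le B+k\le h+1$, which contradicts~\eqref{eq:deep}.
\end{proof}

\paragraph{Purification.} If no side vertex $s_i$ of a gadget is on, then depth accumulates along the heavy arcs.

\begin{lemma}\label{lem:purify}
In every $\mathsf{PURIFY}$ gadget, at least one of $s_0,\dots,s_L$ is on.
\end{lemma}
\begin{proof}
Suppose not. The only predecessor of $s_i$ is $u_i$. So for each $i$, some agent $a_i$ of $u_i$ serves a chore of $s_i$. That chore has depth $b(a_i)+t+1$. By Lemma~\ref{lem:basic}(c) and (b),
\begin{equation}\label{eq:chain}
y(a_i)<b(a_i)+2t+1\le3t+1 .
\end{equation}
For $i<L$ the arc $u_i\to u_{i+1}$ is heavy. Lemma~\ref{lem:basic}(a) and~\eqref{eq:chain} therefore give
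\[
y(a_{i+1})\ge b(a_i)+2t+2>y(a_i)+1 .
\]
Since $y(a_0)\ge0$, we obtain $y(a_L)>L=3t+1$. This contradicts~\eqref{eq:chain}.
\end{proof}

For each vertex $u$ of $H$, put $x_u=1$ if $u$ is on, $x_u=0$ if $u$ is off, and $x_u=\bot$ otherwise. This assignment can be computed from $X$ in polynomial time.

\begin{lemma}\label{lem:decode}
The restriction of $x$ to $V$ satisfies every gate.
\end{lemma}
\begin{proof}
We use two rules. If all predecessors of a vertex have value $0$, then it has value $1$, by definition. If some predecessor has value $1$, then it has value $0$, by Lemma~\ref{lem:ladder}.

In the gadget of $\mathsf{NOR}(u,v;w)$, the last inner vertex of each path has the same value as its input whenever that value is $0$ or $1$. The two rules at $w$ then give the gate condition.

Consider $\mathsf{PURIFY}(u;v,w)$. Suppose that $x_u\in\{0,1\}$. Then the values alternate along $u_0,\dots,u_L$. So $s_i$ has value $1-x_u$ for even $i$ and value $x_u$ for odd $i$. It follows that $x_v=x_u$, $x_z=1-x_u$ and $x_w=x_u$.

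Whatever $x_u$ is, some $s_i$ has value $1$ by Lemma~\ref{lem:purify}. If $i$ is even, then $x_v=0$. If $i$ is odd, then $x_z=0$ and $x_w=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of agents is an increasing function $n(t)=O(|V|t^2)$. Choose the least $t\ge1$ with $2^t\ge2\,n(t)^{C+1}$. Then $t=O(\log|V|)$, and minimality gives $2^t\le4n^{C+1}$. So the market is built in polynomial time, and its disutilities are polynomially bounded powers of two. The factor
\[
\rho=\frac{\kappa^{1/3}}{2n}=\frac{2^{\,t-1/3}}{n}
\]
satisfies $\rho\ge n^C$ and $n\rho<2^t$. By Lemma~\ref{lem:decode}, every $\rho$-CE yields a solution of the circuit.

For the last statement of the theorem, take $C\ge(2c+2)/(3\delta)$. Then $\kappa^\delta\ge n^{3C\delta}\ge2n^{2c+1}$. As $m=n$, this gives $(nm)^c\kappa^{1/3-\delta}\le\rho$.
\end{proof}

\subsection{Four Disutility Values per Agent}
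When the spread is unrestricted, a single extra chore can take the place of the ladder.

\begin{proof}[Proof of Theorem~\ref{thm:four}]
We build a discount market with $t=1$. Its \emph{main} agents are the nodes of $V$, together with two new relays $v',w'$ for each gate $\mathsf{PURIFY}(u;v,w)$. Put $r_a=6$ for $a\in V$ and $r_a=4$ for each relay $a$. For each main agent $a$, add a further agent $\hat a$ and set $g(a,\hat a)=r_a$. The gates give the following discounts, which we call arcs:
\begin{align*}
\mathsf{NOR}(u,v;w):&\quad g(u,w)=g(v,w)=12,\\
\mathsf{PURIFY}(u;v,w):&\quad g(u,v')=12,\quad g(u,w')=6,\quad g(v',v)=g(w',w)=8 .
\end{align*}
Every other discount $g(a,c)$ with $a\ne c$ is $-1$. A main agent $a$ uses only the discounts $-1,0,r_a,2r_a$, and the other agents use only $-1$ and $0$. Let $\mu=\lfloor n\rho(n)\rfloor+1$ and fix a $\rho(n)$-CE, so that Lemma~\ref{lem:basic} applies.

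We claim that \emph{a main agent $a$ with $y(a)\ge r_a+2$ serves nothing}. Suppose that she serves $c$. Then
\[
b(a)+2r_a\ge y(c)>y(a)-1\ge r_a+1,
\]
so $y(\hat a)\ge b(a)+r_a>1$. A self-served chore has depth at most $1$, by Lemma~\ref{lem:basic}(a) and (b). By Lemma~\ref{lem:basic}(d), the chore $\hat a$ is therefore served by $a$. But then $y(a)<y(\hat a)+1=b(a)+r_a+1\le r_a+2$, a contradiction. This proves the claim.

Give a main agent the value $1$ if her chore is self-served, the value $0$ if she serves nothing, and the value $\bot$ otherwise. If all her in-neighbors have value $0$, then she has value $1$, by Lemma~\ref{lem:basic}(d). If $a$ has value $1$, then $b(a)=y(a)\ge0$. Each arc $a\to c$ then gives $y(c)\ge g(a,c)\ge r_c+2$, so $c$ has value $0$ by the claim.

These two rules give the $\mathsf{NOR}$ conditions, and they show that a $\mathsf{PURIFY}$ gate copies an input in $\{0,1\}$. It remains to show that one of its outputs is always in $\{0,1\}$. If $w'$ is self-served, then $w$ has value $0$. Otherwise $u$ serves $w'$, and $y(v')\ge b(u)+12=y(w')+6\ge6$. Then $v'$ has value $0$ by the claim, and so $v$ has value $1$.
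\end{proof}

\end{document}
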